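\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\mathcal T}\newcommand{\W}{\mathcal W}
\newcommand{\X}{\mathcal X}\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathcal E}\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}\newcommand{\one}{\boldsymbol 1}
\newcommand{\Kr}{K_{\boldsymbol r}}\newcommand{\B}{\boldsymbol B_\infty}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cov}{cov}\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\KL}{KL}\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Optimal Rank-One Weights for Tensor Completion\\ from Arbitrary Sampling Patterns}
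\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weighted tensor completion measures its error with a rank-one weight, and the existing guarantees require the sampling pattern to resemble that weight. We ask what can be achieved when only the sampling rate $p$ is prescribed. We prove that every pattern admits a rank-one weight under which all bounded tensors of order $n$ and Tucker rank $r$ can be completed to a small error $\eps$, and which covers a fraction $p^{O_n((r/\eps^2)^{1-1/n})}$ of the entries, whatever the dimensions. A matching lower bound shows that this is optimal in $p$, $r$ and $\eps$ simultaneously. For fixed parameters, the weight and the completion can be computed in polynomial time. A second algorithm is polynomial in all parameters, at the price of a larger exponent.
\end{abstract}

\section{Introduction}

In many applications of tensor completion, the set $\Omega$ of observed entries is neither random nor chosen by the user. Whole blocks may be missing, and then no method recovers the entire tensor. Foucart et al.\ \cite{FNPPW} for matrices, and Chao, Huang and Needell \cite{CHN} for tensors, therefore judge an estimate $\widehat\T$ of a low-rank tensor $\T$ by
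\[
\err_\W(\widehat\T,\T)=\frac{\|\W^{(1/2)}\boxdot(\widehat\T-\T)\|_F}{\|\W^{(1/2)}\|_F}.
\]
Here $\W$ is a nonnegative rank-one tensor, and the product $\boxdot$ and the power are entrywise. Such a weight is a soft choice of indices in each mode, and it asks for predictions on all combinations of the chosen indices. Both papers bound the error when the indicator $\one_\Omega$ is close to $\W$, and both ask how a good $\W$ can be found. The choice made in \cite{CHN} is the best rank-one approximation of $\one_\Omega$ in the Frobenius norm. This choice can fail even when most entries are observed.

\begin{example}
Observe a $2d\times2d$ matrix except for its lower right $d\times d$ block. The best rank-one approximation of $\one_\Omega$ puts a fraction $\varphi^{-4}$ of its mass on that block, where $\varphi$ is the golden ratio. The indicator of the block and its negative have rank one and give the same data. Every estimator thus has weighted error at least $\varphi^{-2}>0.38$ on one of them.
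\end{example}

At the other extreme, a weight supported on one observed entry gives error zero and is useless. So the size of the weight must be part of the problem.

\medskip\noindent{\bf Main questions.} Does \emph{every} pattern with sampling rate $p$ admit a large rank-one weight under which completion to error $\eps$ is possible? How large a weight can be guaranteed, and how can it be found?

\subsection{Contributions}
We determine the largest fraction $\alpha$ of the entries that such a weight can always cover. For order $n$, rank $r$ and small $\eps$,
\[
\log\frac1\alpha\ \asymp_n\ \Big(\frac r{\eps^2}\Big)^{1-1/n}\log\frac1p .
\]
The weight is obtained by replacing the $\ell_2$ norm in the rank-one approximation of $\one_\Omega$ by an $\ell_q$ norm with $q$ slightly above $1$. The main step is an inequality that transfers the error of a low-rank tensor from the observed entries to the weight (Theorem \ref{thm:transfer}). As in \cite{CHN}, our guarantees tolerate Gaussian noise and hold for all bounded low-rank tensors at once. We also give an algorithm that is polynomial in all parameters. For matrices, its dependence on $p$ and $\eps$ is optimal.

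\subsection{Organization}
Section \ref{sec:back} reviews earlier work and formulates the problem. Section \ref{sec:main} states the results, and Section \ref{sec:concl} lists what remains open. The proofs are in Appendices \ref{app:up}--\ref{app:alg}.

\section{Related Work, Background, and Problem Statement}\label{sec:back}

\subsection{Matrix and Tensor Completion}
Deterministic completion is usually studied under a condition on the pattern. Expansion is used in \cite{HSS} for matrices and in \cite{HZ} for tensors, and closeness to a given rank-one weight is used in \cite{FNPPW,CHN}. Chatterjee \cite{Cha} characterizes the sequences of dense patterns from which a whole matrix can be stably recovered. Xi, Yu and Chen \cite{XYC} show that passing to a submatrix helps under structured sampling probabilities.

Closest in spirit is the partial matrix completion of Hazan et al.\ \cite{HKKMS}, from which we borrow the word \emph{coverage}. From few random samples of an unknown set, they find a weight of at least the same size on which completion is accurate. Their weights have no rank constraint. Without that constraint, our noiseless problem would be solved with coverage $p$ by $\W=\one_\Omega$. We know of no earlier bound on the coverage of rank-one weights for arbitrary patterns, even for matrices.

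\subsection{Dense Graphs and Correlation}
Our question has a combinatorial ancestor. Peng, R\"odl and Ruci\'nski \cite{PRR} show that a graph of density $p$ contains a pair of vertex sets of relative size $p^{O(1/\eps)}$ with no sparse sub-pair of relative size $\eps$, and that this is optimal up to a constant. Empty boxes obstruct completion, and our exponent agrees with theirs when $n=2$ and $r=1$. We need to control all real tensors of bounded rank, in every order.

Several ideas in the proofs come from elsewhere. The objective \eqref{eq:Lam} defines an $\ell_q$ singular value in the sense of Lim \cite{Lim}. That hypercontractivity bounds the correlation of two variables is due to Ahlswede and G\'acs \cite{AG}. Our lower bound adapts the hard product distributions for set disjointness \cite{BFS,DOR}; the power $1-1/n$ appears for $n$ players in \cite{DOR}. Lemma \ref{lem:list} is a form of the method of Frieze and Kannan \cite{FK}. Removing correlations at a small cost in entropy, as we do in Section \ref{sec:alg}, is the theme of \cite{BRS,Eld,Aus}. The matrix step in that section combines the max-norm with a weighted nuclear norm, in the manner of \cite{FLTZ,NW}.

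\subsection{Preliminaries and Notations}
Let $n\ge2$ and $N=d_1\cdots d_n$. We regard tensors as functions of $x\in[d_1]\times\cdots\times[d_n]$, and from now on products and powers of tensors are entrywise. A rank-one tensor is a product $g(x)=g_1(x_1)\cdots g_n(x_n)$. A \emph{box} is a product of subsets of the $[d_k]$. A tensor has \emph{Tucker rank at most $r$} if each of its $n$ mode unfoldings has rank at most $r$. These tensors form the set $\Kr$, which contains the tensors of CP rank at most $r$ and is closed under multiplication by rank-one tensors. The unit ball of the entrywise maximum norm is $\B$.

For a probability distribution $\mu$, write $\mu(\X)=\sum_x\mu(x)\X(x)$ and $\|\X\|_{t,\mu}=\mu(|\X|^t)^{1/t}$. Uniform distributions are denoted by $u$, and relative entropy by $\KL$. The max-norm of a matrix is $\|X\|_{\max}=\min_{X=UV^T}\|U\|_{2,\infty}\|V\|_{2,\infty}$. The positive constants $c_n,C_n$ depend only on $n$ and may change between occurrences. Running times refer to real arithmetic, with elementary functions, SVDs and semidefinite programs treated as exact polynomial-time operations.

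\subsection{Weight Selection Problem under Study}
We observe $\Y=\T+\Z$ on $\Omega$, where $\T\in\Kr\cap\beta\B$ and the entries of $\Z$ are i.i.d.\ $\mathcal N(0,\sigma^2)$. The weight may depend on $\Omega$, but not on the observed values.

\begin{definition}
A \emph{weight} is a nonzero nonnegative rank-one tensor $\W$. Its \emph{coverage} is
\[
\cov(\W)=\frac{\sum_x\W(x)}{N\|\W\|_\infty}.
\]
It is \emph{$\eps$-admissible} for $\Omega$ if some map $\mathcal A$ satisfies $\err_\W(\mathcal A(\one_\Omega\T),\T)\le\eps$ for all $\T\in\Kr\cap\B$. Set
\[
\alpha_{n,r}(p,\eps)=\inf_{\substack{d_1,\dots,d_n\\ |\Omega|\ge pN}}\ \sup\{\cov(\W):\W\text{ is $\eps$-admissible for }\Omega\}.
\]
\end{definition}

The coverage of the indicator of a box is the fraction of entries in the box. In general, if $\W$ is scaled to have maximum $1$, its coverage is its average entry.

\section{Main Results}\label{sec:main}

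\begin{theorem}\label{thm:main}
For all $n\ge2$, $r\ge1$, $0<p\le1/2$ and $0<\eps\le c_nr^{-6n}$,
\[
p^{\,C_n(r/\eps^2)^{1-1/n}}\ \le\ \alpha_{n,r}(p,\eps)\ \le\ p^{\,c_n(r/\eps^2)^{1-1/n}}.
\]
\end{theorem}

Thus the exponent has order $\sqrt r/\eps$ for matrices and $r^{2/3}\eps^{-4/3}$ for third-order tensors. The theorem follows from Theorems \ref{thm:up} and \ref{thm:low}.

\subsection{General Upper Bound}
Let $\eta=c_n(\eps^2/r)^{1-1/n}$ and $q=1/(1-\eta)$. Among the nonzero nonnegative rank-one tensors $f$, we maximize, exactly or nearly,
\begin{equation}\label{eq:Lam}
\Lambda(f)=\frac{u(\one_\Omega f)}{\|f\|_{q,u}}.
\end{equation}
After scaling so that $\|f\|_{q,u}=1$, we form the probability distributions
\begin{equation}\label{eq:Wnu}
\W=\frac{f^q}{N},\qquad \nu=\frac{\one_\Omega f}{N\Lambda(f)}.
\end{equation}
The first is the weight. The second reweights the observations: $\widehat\T$ is a bounded tensor in $\Kr$ that nearly minimizes $\nu((\widehat\T-\Y)^2)$.

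\begin{theorem}\label{thm:up}
Let $|\Omega|\ge pN>0$ and $0<\eps\le r^{-6n}$. The weight $\W$ has coverage at least $\alpha:=p^{n/\eta}=p^{C_n(r/\eps^2)^{1-1/n}}$, and
\[
\mathbb E_\Z\sup_{\T\in\Kr\cap\beta\B}\err_\W(\widehat\T,\T)^2\le\eps^2\beta^2+C_nr^n\beta\sigma\sqrt{\frac{d_1+\dots+d_n}{\alpha|\Omega|}}.
\]
For fixed $n,r,p,\eps$ and $\sigma/\beta$, both $\W$ and $\widehat\T$ can be computed in time polynomial in $N$.
\end{theorem}

With these parameters fixed, the noise term tends to zero as $\min_kd_k\to\infty$.

\subsection{Lower Bound}
No other choice of weight and estimator has a better exponent, even without noise.

\begin{theorem}\label{thm:low}
Let $0<p\le1/2$ and $0<\eps\le c_nr^{-(n-1)/2}$. There are arbitrarily large $d$ and patterns $\Omega\subseteq[d]^n$ with $|\Omega|\ge pd^n$ for which every $\eps$-admissible weight has coverage at most $p^{c_n(r/\eps^2)^{1-1/n}}$. This remains true if only tensors of CP rank at most $r$ with entries in $\{0,\pm1\}$ have to be completed.
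\end{theorem}

\subsection{Results for a Fully Polynomial Algorithm}\label{sec:alg}
The degree of the polynomial in Theorem \ref{thm:up} depends on the parameters. Our second algorithm avoids this. It reweights the observed entries until each mode is nearly uncorrelated with all earlier modes taken together, and then completes one mode at a time.

\begin{theorem}\label{thm:alg}
Let $0<p\le1/2$, $|\Omega|\ge pN$ and $0<\eps\le1$. A deterministic algorithm, running in time polynomial in $N,n,r$ and $1/\eps$, finds a weight $\W$ and an estimate $\widehat\T$ with
\[
\cov(\W)\ge p^{\,Cn^3(nr/\eps)^{2-2^{2-n}}},\qquad
\mathbb E_\Z\sup_{\T\in\Kr\cap\beta\B}\err_\W(\widehat\T,\T)\le\eps\beta+\sqrt2\,\sigma .
\]
Here $C$ is an absolute constant.
\end{theorem}

\begin{remark}
For $n=2$ the exponent is $O(r/\eps)$, which is optimal for each fixed rank. For $n\ge3$ it is not optimal: when $n=3$, the power of $1/\eps$ is $3/2$ in place of $4/3$. Also, this bound gives stability under noise, but its noise term does not vanish with the dimensions.
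\end{remark}

\section{Conclusions}\label{sec:concl}
Weighted completion needs no assumption on the sampling pattern beyond its rate, provided that the weight is chosen appropriately. We have determined the coverage that can be guaranteed, up to a factor in the exponent that depends only on the order. Two questions remain. We do not know whether the optimal exponent can be reached in time polynomial in all parameters. We also do not know the sharp dependence on $r$ when $\eps$ is fixed and $r$ grows.

\appendix
\section{Proof of Theorem \ref{thm:up}}\label{app:up}

\subsection{The Weight}
Let $0<\eta\le1/4$, $q=1/(1-\eta)$ and $M=p^{-1/(q-1)}$. The maximum $\Lambda^*$ of \eqref{eq:Lam} exists by compactness, and $\Lambda^*\ge\Lambda(1)=|\Omega|/N\ge p$. Call $f=f_1\cdots f_n$ \emph{nearly optimal} if
\[
\|f_k\|_{q,u}=1,\qquad 0\le f_k\le M\quad(k\in[n]),\qquad \Lambda(f)\ge\Lambda^*/(1+\eta^3).
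\]

\begin{lemma}\label{lem:weight}
A maximizer of $\Lambda$ with normalized factors is nearly optimal. For every nearly optimal $f$, the distributions \eqref{eq:Wnu} satisfy $\cov(\W)\ge p^{n/\eta}$, $\|\nu\|_\infty\le2p^{-n/\eta}/|\Omega|$, and
\begin{equation}\label{eq:hyper}
\nu(g)\le(1+\eta^3)\|g\|_{q,\W}\qquad\text{for all rank-one }g\ge0.
\end{equation}
\end{lemma}
\begin{proof}
For a maximizer, let $h_k(i)$ be the average of $\one_\Omega\prod_{j\ne k}f_j$ over the slice $x_k=i$. Then $h_k\le\prod_{j\ne k}\|f_j\|_{1,u}\le1$. Since $f_k$ maximizes $u(f_kh_k)$, the equality case of H\"older's inequality gives $h_k=\Lambda^*f_k^{q-1}$. Hence $f_k\le M$.

For nearly optimal $f$, we have $\cov(\W)=\|f\|_\infty^{-q}\ge M^{-nq}=p^{n/\eta}$ and $\|\nu\|_\infty\le2M^n/|\Omega|$. Finally, $\nu(g)=u(\one_\Omega fg)/\Lambda(f)\le\Lambda^*\|fg\|_{q,u}/\Lambda(f)$, and $\|fg\|_{q,u}=\|g\|_{q,\W}$.
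\end{proof}

\subsection{From the Observed Entries to the Weight}
In this subsection we use only \eqref{eq:hyper} and the fact that $\W=w_1\cdots w_n$ is a product distribution. Indices with $w_k(i)=0$ carry no $\nu$-mass, and we delete them. Write $\|\cdot\|_t=\|\cdot\|_{t,\W}$ and $\Delta(\X)=\nu(\X)-\W(\X)$. Inequality \eqref{eq:hyper} bounds $\Delta$ from above, while completion needs a bound from below.

\begin{lemma}\label{lem:mix}
Every rank-one tensor $g$ satisfies $|\Delta(g)|\le n4^{n+1}\eta\|g\|_n$.
\end{lemma}
\begin{proof}
By H\"older's inequality, $\|g\|_q\le\|g\|_1^{1-2\eta}\|g\|_2^{2\eta}$. The arithmetic-geometric mean inequality then gives
\begin{equation}\label{eq:q}
\|g\|_q-\|g\|_1\le2\eta(\|g\|_2-\|g\|_1).
\end{equation}
So for rank-one $g\ge0$,
\begin{equation}\label{eq:above}
\Delta(g)\le2\eta(\|g\|_2-\|g\|_1)+\eta^3\|g\|_2\le3\eta\|g\|_2.
\end{equation}

\emph{Two modes.} Let $g_1(x_1),g_2(x_2)\ge0$ have unit $L^2$ norm. Put $a=\eta g_1\one_{\{g_1\le1/\eta\}}$ and $b=\eta g_2\one_{\{g_2\le1/\eta\}}$. Both $h=(1+a)(1-b)$ and $h=(1-a)(1+b)$ are nonnegative and of rank one. Both satisfy $|h-1|\le\max(a,b)$, $\|h\|_1\ge1/2$ and $\|h\|_2\le2$. Hence $\|h\|_2-\|h\|_1\le\operatorname{Var}_\W(h)\le2\eta^2$, and \eqref{eq:above} gives $\Delta(h)\le6\eta^3$. The two choices of $h$ sum to $2-2ab$ and $\Delta(1)=0$, so $-\Delta(ab)\le6\eta^3$. The remainder $g_1g_2-ab/\eta^2$ is nonnegative. Its $\W$-mean is at most $2\eta$, because $\W(g_k\one_{\{g_k>1/\eta\}})\le\eta$. Therefore $-\Delta(g_1g_2)\le8\eta$.

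\emph{All modes.} Let also $0\le g_k\le1$ for $k\ge3$. Then
\[
g_1\cdots g_n=g_1g_2-\sum_{k=3}^ng_1\cdots g_{k-1}(1-g_k).
\]
Applying \eqref{eq:above} to each term of the sum gives $-\Delta(g)\le8\eta+3(n-2)\eta\le4n\eta$. Also $\Delta(g)\le3\eta$. Splitting each complex factor into four nonnegative parts, we obtain for all complex $g_k$
\[
|\Delta(g_1\cdots g_n)|\le n4^{n+1}\eta\,\|g_1\|_2\|g_2\|_2\prod_{k\ge3}\|g_k\|_\infty.
\]
The same holds for every other pair of modes. By the multilinear Riesz--Thorin theorem \cite[Ch.~XII]{Zyg}, the norm of a multilinear form on complex $L^{t_1}\times\dots\times L^{t_n}$ is log-convex in $(1/t_1,\dots,1/t_n)$. The $\binom n2$ points just treated have average $(1/n,\dots,1/n)$, and $\prod_k\|g_k\|_n=\|g\|_n$.
\end{proof}

Next we treat a low-rank tensor whose square lies below a rank-one tensor.

\begin{lemma}\label{lem:dom}
Let $\E$ have Tucker rank at most $s$, and let $\E^2\le g$ with $g$ of rank one. If $\kappa:=2ns\eta\log(3/\eta)\le1$, then
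\[
-\Delta(\E^2)\le C_n\eta\|g\|_n+2\kappa\|g\|_q.
\]
\end{lemma}
\begin{proof}
Let $\G=\E/\sqrt g$, with $\G=0$ where $g=0$. Then $|\G|\le1$, and $\G$ has Tucker rank at most $s$. Its mode-$k$ slices thus lie in the unit ball of a space of dimension at most $s$ with the maximum norm. By the volume bound for covering numbers, they fall into at most $(3/\eta)^s$ classes of diameter at most $2\eta$. The products of these classes partition the entries into $Q\le(3/\eta)^{ns}$ boxes. On each box $B$, the tensor $\G^2$ varies by at most $4n\eta$.

Let $\phi_B\in[0,1]$ be the maximum of $1-\G^2$ on $B$. Since $g-\E^2=g(1-\G^2)$,
\begin{align*}
\Delta(g-\E^2)&\le4n\eta\|g\|_1+\sum_B\phi_B\Delta(g\one_B)\\
&\le4n\eta\|g\|_1+\sum_B\big[(1+\eta^3)\|g\one_B\|_q-\|g\one_B\|_1\big]\\
&\le4n\eta\|g\|_1+(1+\eta^3)Q^\eta\|g\|_q-\|g\|_1.
\end{align*}
The second line uses \eqref{eq:hyper} and the nonnegativity of each bracket. The third is H\"older's inequality for the sum over $B$. Now $(1+\eta^3)Q^\eta\le e^\kappa\le1+2\kappa$, so \eqref{eq:q} gives $\Delta(g-\E^2)\le(4n+2)\eta\|g\|_n+2\kappa\|g\|_q$. Finally, write $-\Delta(\E^2)=\Delta(g-\E^2)-\Delta(g)$ and apply Lemma \ref{lem:mix}.
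\end{proof}

The factor $\kappa$ is larger than we can afford, but it multiplies only the weaker norm $\|g\|_q$. We exploit this by building $g$ from leverage scores and separating the indices of high leverage.

\begin{theorem}\label{thm:transfer}
If $\eta\le c_ns^{-6n}$, then every tensor $\D$ of Tucker rank at most $s$ satisfies
\[
\W(\D^2)\le4\nu(\D^2)+C_n\,s\,\eta^{n/(n-1)}\|\D\|_\infty^2.
\]
\end{theorem}
\begin{proof}
The hypothesis implies $\kappa\le1$. We may assume $\|\D\|_\infty=1$ and $m:=\W(\D^2)>0$. For $k<n$, take an orthonormal basis $(v_{kj})_j$, in $L^2(w_k)$, of the span of the mode-$k$ fibers of $\D$. Set
\[
\ell_k=\frac1s\sum_jv_{kj}^2\quad(k<n),\qquad \ell_n(i)=\frac1m\,\mathbb E_\W[\D^2\mid x_n=i].
\]
Each $\ell_k$ has mean at most $1$. Every slice $\D(\cdot,i)$ lies in the span of the orthonormal products $v_{1j_1}\cdots v_{n-1,j_{n-1}}$. By the Cauchy--Schwarz inequality,
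\begin{equation}\label{eq:lev}
\D^2\le s^{n-1}m\,\ell_1\cdots\ell_n.
\end{equation}
Let $g$ be the $n$-th root of the right side. It has rank one, and $\|g\|_n\le s^{1-1/n}m^{1/n}$. As $\D^2\le1$, we also have $\D^2\le(\D^2)^{1/n}\le g$.

Put $A=(s\log(3/\eta))^4$. Let $B_0$ be the box where $\ell_k\le A$ for all $k$. For $k\in[n]$, let $B_k$ be the box where $k$ is the first mode with $\ell_k>A$. These boxes partition the entries, and each $\D\one_{B_k}$ has Tucker rank at most $s$.

By \eqref{eq:lev}, the constant $s^{n-1}A^nm$ dominates $\D^2\one_{B_0}$. Lemma \ref{lem:dom}, applied with this constant, gives
\[
-\Delta(\D^2\one_{B_0})\le C_n\eta s^{5n}\log^{4n+1}(3/\eta)\,m\le m/2,
\]
because $\eta s^{5n}\le\eta^{1/6}$ and $\eta\le c_n$.

For $k\ge1$, Markov's inequality gives $\W(B_k)\le1/A$. Since $1/q-1/n\ge1/4$, H\"older's inequality gives $\|g\one_{B_k}\|_q\le A^{-1/4}\|g\|_n$. Moreover $\kappa A^{-1/4}=2n\eta$. Lemma \ref{lem:dom}, applied with $g\one_{B_k}$, therefore gives $-\Delta(\D^2\one_{B_k})\le C_n\eta\|g\|_n$.

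Summing over the boxes, we find
\[
m/2\le\nu(\D^2)+C_n\eta\,s^{1-1/n}m^{1/n}.
\]
One of the two terms on the right is at least $m/4$, and in either case the claim follows.
\end{proof}

\subsection{The Error Bound}
Every $\X\in\Kr$ can be written as
\begin{equation}\label{eq:auer}
\X(x)=\sum_{j\in[r]^n}\mathcal C_j\,a_{1j_1}(x_1)\cdots a_{nj_n}(x_n),\qquad\|a_{kl}\|_\infty\le1,\quad|\mathcal C_j|\le\|\X\|_\infty.
\end{equation}
Indeed, by Auerbach's lemma, the span of the mode-$k$ fibers has a basis of unit vectors in the maximum norm whose dual functionals have norm one. Extend these functionals to unit vectors of $\ell_1$. The coefficients $\mathcal C_j$ are the inner products of $\X$ with their outer products. We pad with zeros if a span has dimension less than $r$.

Put $\xi=\eps^2/(16+8\sigma/\beta)$. Let $\widehat\T$ be any tensor in $\Kr\cap2\beta\B$ such that
\begin{equation}\label{eq:ls}
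\nu((\widehat\T-\Y)^2)\le\min_{\X\in\Kr\cap\beta\B}\nu((\X-\Y)^2)+\xi\beta(\beta+\|\Y\|_{2,\nu}).
\end{equation}
This condition involves only observed entries. The difference $\D=\widehat\T-\T$ has Tucker rank at most $2r$, and $\|\D\|_\infty\le3\beta$. Taking $\X=\T$ in \eqref{eq:ls} gives
\[
\nu(\D^2)\le2\nu(\Z\D)+\xi\beta(2\beta+\|\Z\|_{2,\nu}).
\]
The last term does not depend on $\T$ and has expectation at most $\eps^2\beta^2/8$. By \eqref{eq:auer} and multilinearity, $\nu(\Z\D)\le3r^n\beta\max_{\mathcal S}\nu(\Z\mathcal S)$, where $\mathcal S$ ranges over the rank-one sign tensors. This is a maximum of at most $2^{d_1+\dots+d_n}$ centered Gaussians, each of variance at most $\sigma^2\|\nu\|_\infty$. By Lemma \ref{lem:weight}, its expectation is at most $2\sigma\sqrt{(d_1+\dots+d_n)/(\alpha|\Omega|)}$.

Finally, $(\eps^2/r)^{1-1/n}\le\eps\le r^{-6n}$. So if the constant in $\eta=c_n(\eps^2/r)^{1-1/n}$ is small enough, Theorem \ref{thm:transfer} applies with $s=2r$ and yields $\W(\D^2)\le4\nu(\D^2)+\eps^2\beta^2/2$. This proves the error bound.

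\subsection{Running Time}
A \emph{labeling} $\lambda$ consists of maps $\lambda_k:[d_k]\to\Sigma$ into a finite set. For $z\in\Sigma^n$, let $B(\lambda,z)$ be the box $\prod_k\lambda_k^{-1}(z_k)$.

\begin{lemma}\label{lem:list}
Fix $n$, $\Sigma$ and $0<\tau\le1$. Given tensors $\F_1,\F_2$, one can compute in polynomial time a list of labelings with the following property. For every labeling $\lambda$, some listed $\lambda'$ uses each label as often as $\lambda$ does in each mode, and satisfies
\[
|u(\F_j\one_{B(\lambda,z)})-u(\F_j\one_{B(\lambda',z)})|\le\tau\|\F_j\|_{2,u}\qquad(j=1,2,\ z\in\Sigma^n).
\]
\end{lemma}
\begin{proof}
Assume $\|\F_j\|_{2,u}=1$ and put $\theta=\tau/(2n)$. Averaging against $\F_j$ over $x_k$ defines an operator $F_{jk}$ from functions of $x_k$ to functions of the other coordinates. Its Hilbert--Schmidt norm for the $L^2(u)$ norms is $1$. Take its right singular vectors with singular value above $\theta$, of which there are at most $\theta^{-2}$, and round their entries to multiples of $\theta$.

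The \emph{signature} of $\lambda_k$ records, for each label class, its size and the sum of each rounded vector over it. These sums are multiples of $\theta$ of absolute value at most $2d_k$, so there are polynomially many signatures. Dynamic programming over $i=1,\dots,d_k$ finds one map for each attainable signature. We list all $n$-tuples of these maps.

Let $\lambda_k,\lambda_k'$ have equal signatures, and let $h$ be the difference of the indicators of two corresponding classes. Then $\|h\|_{2,u}\le1$, and $h$ has inner product at most $\theta$ in absolute value with each selected singular vector. Hence $\|F_{jk}h\|_{2,u}^2\le2\theta^2$. Replacing $\lambda_k$ by $\lambda'_k$ thus changes $u(\F_j\one_{B(\lambda,z)})$ by at most $2\theta$. Now replace the modes one at a time.
\end{proof}

\emph{The weight.} Let $\Sigma$ be a grid of mesh at most $\zeta$ in $[0,M]$ that contains both endpoints, and take $\F_1=\F_2=\one_\Omega$. Round the normalized factors of a maximizer of $\Lambda$ upwards to $\Sigma$. Their norms now lie in $[1,1+\zeta]$, and the numerator of $\Lambda$ is at least $\Lambda^*\ge p$. Some listed labeling has the same norms, and numerator at least $\Lambda^*-\tau|\Sigma|^nM^n$. Choose $\zeta$ and then $\tau$ small in terms of $n,p,\eta$. Among the listed labelings whose factors have norm at least $1$, the one with the largest $\Lambda$ is then nearly optimal after normalization.

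\emph{The estimate.} Up to a constant, the objective in \eqref{eq:ls} is $u(\F_1\X^2)-2u(\F_2\X)$, where $\F_1=N\nu$ and $\F_2=N\nu\Y$. With $R=2/(\alpha p)$, Lemma \ref{lem:weight} gives $\|\F_1\|_{2,u}\le\sqrt R$ and $\|\F_2\|_{2,u}\le\sqrt R\|\Y\|_{2,\nu}$. Write a minimizer in the form \eqref{eq:auer}. Round $\mathcal C/\beta$ and the vectors $a_{kl}$ to a fixed grid, fine enough that the tensor moves by at most $\xi\beta/6$ in each entry. This uses at most half of the slack in \eqref{eq:ls}. Label $i\in[d_k]$ by the rounded vector $(a_{kl}(i))_{l\in[r]}$.

Now form the tensor given by each grid core and each listed labeling, discard those outside $2\beta\B$, and return the best. One candidate has the same core and label counts as the rounded minimizer. It takes the same set of values, so it is not discarded. Its objective is larger by at most $4\tau|\Sigma|^n\sqrt R\,\beta(\beta+\|\Y\|_{2,\nu})$. For small fixed $\tau$, the output therefore satisfies \eqref{eq:ls}. This completes the proof of Theorem \ref{thm:up}.\qed

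\section{Proof of Theorem \ref{thm:low}}\label{app:low}
Set
\[
L=\log(1/p),\qquad b=\Big\lfloor\frac12\Big(\frac r{2\eps^2}\Big)^{1/n}\Big\rfloor,\qquad m=\Big\lfloor\frac{b^nL}{2r}\Big\rfloor.
\]
The assumption on $\eps$ ensures $b\ge2r$. Hence $b^nL/(2r)\ge2\log2>1$, and $m\ge b^nL/(4r)$. Index each mode by the strings $x_k=(x_{k1},\dots,x_{km})\in[b]^m$. For $j\in[m]$, define
\[
\T_j(x)=\sum_{l=1}^r\prod_{k=1}^n\one_{\{x_{kj}=l\}}.
\]
These tensors have entries in $\{0,1\}$ and CP rank at most $r$. Let $\Omega$ be the set where all of them vanish. Its density is $(1-r/b^n)^m\ge e^{-2rm/b^n}\ge p$.

Let $\W$ be $\eps$-admissible and scaled to be a probability distribution. Let $\theta_{kjl}$ be the $\W$-probability that $x_{kj}=l$. The tensors $\T_j$ and $-\T_j$ give the same data, so the triangle inequality gives $\|\T_j\|_{2,\W}\le\eps$. Since $\W$ has rank one, this reads
\[
\sum_{l=1}^r\prod_{k=1}^n\theta_{kjl}\le\eps^2\le\frac r2(2b)^{-n}.
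\]
For every $j$, there are thus at least $r/2$ pairs $(k,l)$ with $b\theta_{kjl}\le1/2$.

The function $\phi(t)=t\log t-t+1$ is nonnegative, and it exceeds $1/7$ on $[0,1/2]$. By subadditivity of entropy over the $nm$ coordinates,
\[
\log\frac1{\cov(\W)}=\log(N\|\W\|_\infty)\ge\KL(\W\,\|\,u)\ge\sum_{k,j}\frac1b\sum_{l=1}^b\phi(b\theta_{kjl})\ge\frac{mr}{14b}\ge\frac{b^{n-1}L}{56}.
\]
As $b^{n-1}\ge c_n(r/\eps^2)^{1-1/n}$, this is the claim for $d=b^m$. To obtain larger $d$, repeat every index equally often. The same proof applies, because merging the copies cannot increase $\KL(\W\,\|\,u)$.\qed

\section{Proof of Theorem \ref{thm:alg}}\label{app:alg}
Let $\mu$ be a distribution on pairs, with marginals $\mu_1,\mu_2$. Its \emph{maximal correlation} is the spectral norm of the matrix
\[
\diag(\mu_1)^{-1/2}(\mu-\mu_1\mu_2^T)\diag(\mu_2)^{-1/2},
\]
restricted to the supports of $\mu_1$ and $\mu_2$. When positive, it equals the largest value of $\mu(fg)$ over functions $f$ of the first coordinate and $g$ of the second, each of mean zero and variance one. An SVD finds such $f$ and $g$.

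For a distribution $\nu$ on $\Omega$ and $S\subseteq[n]$, let $\nu_S$ be the marginal of $x_S=(x_k)_{k\in S}$, and write $\nu_k=\nu_{\{k\}}$. Let $\rho_k(\nu)$ be the maximal correlation between $x_{[k-1]}$ and $x_k$.

\subsection{Reweighting the Observations}
\begin{lemma}\label{lem:descent}
Let $0<\rho\le1$. In time polynomial in $N,n,1/\rho$, one can find a distribution $\nu$ on $\Omega$ such that $\rho_k(\nu)\le\rho$ for $2\le k\le n$ and
\[
\sum_{k=1}^n\KL(\nu_k\,\|\,u)\le(3n/2)^2\rho^{-(2-2^{2-n})}\log(1/p)+1.
\]
\end{lemma}
\begin{proof}
Define $\gamma_1=1$ and $\gamma_k=\gamma_{k-1}+3\sqrt{\gamma_{k-1}}/\rho$. By induction, $\gamma_k\le(3k/2)^2\rho^{-(2-2^{2-k})}$. Write $J_S=\KL(\nu_S\,\|\,u)$. Then $I_k=J_{[k]}-J_{[k-1]}-J_{\{k\}}$ is a mutual information, so it is nonnegative. We use the potential
\begin{equation}\label{eq:Phi}
\Phi(\nu)=\sum_{k=1}^nJ_{\{k\}}+\sum_{k=2}^n\gamma_kI_k
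=\gamma_nJ_{[n]}-\sum_{j=1}^{n-1}(\gamma_{j+1}-\gamma_j)J_{[j]}-\sum_{j=2}^n(\gamma_j-1)J_{\{j\}}.
\end{equation}
Thus $0\le\sum_kJ_{\{k\}}\le\Phi\le\gamma_nJ_{[n]}$. We start from the uniform distribution on $\Omega$, for which $J_{[n]}=\log(N/|\Omega|)\le\log(1/p)$. Put $\tau=(3(n+1)\gamma_nN)^{-2}$, and apply the following steps as long as possible.

\emph{Deletion.} If an entry has mass $\delta\in(0,\tau)$, remove it and renormalize. By the standard bounds on the entropy of a mixture, each $J_S$ changes by at most $\delta\log N+H(\delta)\le3\sqrt\tau$, where $H$ is the binary entropy. The absolute values of the coefficients on the right of \eqref{eq:Phi} sum to at most $(n+1)\gamma_n$. Hence $\Phi$ changes by at most $1/N$.

\emph{Descent.} Otherwise, suppose that $\rho_k=\rho_k(\nu)>\rho$, attained by $f(x_{[k-1]})$ and $g(x_k)$. Put
\[
a=\gamma_{k-1}^{-1/2},\qquad h=af+g,\qquad t=\sqrt{\tau/(16\gamma_n)}.
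\]
Below, $\|\cdot\|$ is the norm of $L^2(\nu)$ and $P_S$ is conditional expectation given $x_S$. We have $\nu(h)=0$ and $\|h\|\le2$, so $|h|\le2/\sqrt\tau$ on the support of $\nu$. Thus $|th|\le1/2$, and $\nu^\pm=(1\pm th)\nu$ are distributions with the same support as $\nu$. We move to the one with the smaller potential.

To bound the gain, let $\psi(y)=\frac12[(1+y)\log(1+y)+(1-y)\log(1-y)]$. For $|y|\le1$ it satisfies $y^2/2\le\psi(y)\le(y^2+y^4)/2$. Averaged over the two signs, the change in $J_S$ is exactly $\nu(\psi(tP_Sh))$. In the last expression in \eqref{eq:Phi}, use the upper bound on $\psi$ for $J_{[n]}$ and the lower bound for the other terms. Note that $P_{[j]}h=h$ for $j\ge k$. Dropping nonpositive terms, we see that the average change in $\Phi$ is at most $\frac12t^2Q+\frac12\gamma_nt^4\nu(h^4)$, where
\[
Q=\gamma_k\|h\|^2-(\gamma_k-\gamma_{k-1})\|P_{[k-1]}h\|^2-(\gamma_k-1)\|P_{\{k\}}h\|^2.
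\]
Here $\|h\|^2=a^2+1+2a\rho_k$. Testing against $f$ and $g$ gives $\|P_{[k-1]}h\|^2\ge a^2+2a\rho_k$ and $\|P_{\{k\}}h\|^2\ge1+2a\rho_k$. Therefore
\[
Q\le2-2a\rho_k(\gamma_k-\gamma_{k-1}-1)\le2-4\rho_k/\rho\le-2.
\]
Since $\nu(h^4)\le16/\tau$, the step lowers $\Phi$ by at least $t^2/2=\tau/(32\gamma_n)$.

There are at most $N$ deletions, and together they raise $\Phi$ by at most $1$. So there are at most $32\gamma_n(\gamma_n\log N+1)/\tau$ descent steps. At termination, every $\rho_k$ is at most $\rho$, and $\Phi\le\gamma_n\log(1/p)+1$.
\end{proof}

\subsection{Completing One Mode}
\begin{lemma}\label{lem:step}
Let $\mu$ have maximal correlation at most $\rho$, and put $\pi=\mu_1\otimes\mu_2$. Given values $Y$ on the support of $\mu$, a semidefinite program finds a matrix $\widehat X$ such that
\[
\|\widehat X-M\|_{2,\pi}\le\|Y-M\|_{2,\mu}+4r\beta\rho
\]
for every matrix $M$ of rank at most $r$ with $\|M\|_\infty\le\beta$.
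\end{lemma}
\begin{proof}
Let $s_i(X)$ be the singular values of $\diag(\mu_1)^{1/2}X\diag(\mu_2)^{1/2}$ in decreasing order, and let $\|X\|_*$ be their sum. With $\lambda=2\sqrt r\beta\rho$, let $\widehat X$ minimize
\[
F(X)=\|X-Y\|_{2,\mu}^2+\lambda\|X\|_*\qquad\text{subject to }\|X\|_{\max}\le\sqrt r\beta.
\]
The matrix $M$ is feasible, because $\|M\|_{\max}\le\sqrt{\operatorname{rank}M}\,\|M\|_\infty$ \cite[Lemma 4.2]{LMSS}. Put $D=\widehat X-M$ and $e=\|Y-M\|_{2,\mu}$. Strong convexity on the segment from $\widehat X$ to $M$ gives $F(\widehat X)+\|D\|_{2,\mu}^2\le F(M)$. Hence
\[
\|D\|_{2,\mu}^2\le e^2+\lambda(\|M\|_*-\|M+D\|_*).
\]
Entrywise multiplication by $D$ increases nuclear norms by a factor of at most $\|D\|_{\max}\le2\sqrt r\beta$, as one checks on rank-one matrices. By duality of the spectral and nuclear norms,
\[
\|D\|_{2,\pi}^2-\|D\|_{2,\mu}^2\le\rho\|D\boxdot D\|_*\le\lambda\|D\|_*.
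\]
Mirsky's inequality $\|M+D\|_*\ge\sum_i|s_i(M)-s_i(D)|$ gives
\[
\|M\|_*-\|M+D\|_*+\|D\|_*\le2\sum_{i\le r}s_i(D)\le2\sqrt r\|D\|_{2,\pi}.
\]
Together these yield $\|D\|_{2,\pi}^2\le e^2+4r\beta\rho\|D\|_{2,\pi}$, which implies the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
Take $\nu$ from Lemma \ref{lem:descent} with $\rho=\eps/(6nr)$. Let $\pi_k=\nu_{[k]}\otimes\nu_{k+1}\otimes\dots\otimes\nu_n$, so that $\pi_n=\nu$ and $\pi_1$ has rank one. Start with $\Y_n=\Y$. For $k=n,\dots,2$, and for each fixed $(x_{k+1},\dots,x_n)$ in the product of the marginal supports, apply Lemma \ref{lem:step} to the corresponding slice of $\Y_k$. The rows are indexed by $x_{[k-1]}$, the columns by $x_k$, and $\mu=\nu_{[k]}$. The outputs form a tensor $\Y_{k-1}$ on the support of $\pi_{k-1}$. The corresponding slices of $\T$ have rank at most $r$, so Minkowski's inequality gives
\[
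\|\Y_{k-1}-\T\|_{2,\pi_{k-1}}\le\|\Y_k-\T\|_{2,\pi_k}+4r\beta\rho.
\]
Let $\widehat\T$ be $\Y_1$, extended by zero. Then $\|\widehat\T-\T\|_{2,\pi_1}\le\|\Z\|_{2,\nu}+2\eps\beta/3$ for all $\T\in\Kr\cap\beta\B$.

It remains to pass from entropy to coverage. Put $J_k=\KL(\nu_k\,\|\,u)$. Since $y\log y\ge-1$, the positive part of $\log(d_k\nu_k)$ has $\nu_k$-mean at most $J_k+1$. By Markov's inequality, the set
\[
G_k=\{i:d_k\nu_k(i)\le e^{2n(J_k+1)}\}
\]
has $\nu_k$-measure at least $1-1/(2n)$. The weight $\W=\pi_1\one_{G_1\times\dots\times G_n}$ therefore has total mass at least $1/2$. Consequently,
\[
\err_\W(\widehat\T,\T)\le\eps\beta+\sqrt2\|\Z\|_{2,\nu},\qquad
\cov(\W)\ge\tfrac12\exp\Big(-2n\sum_k(J_k+1)\Big).
\]
Now use $\mathbb E\|\Z\|_{2,\nu}\le\sigma$, the bound on $\sum_kJ_k$ in Lemma \ref{lem:descent}, and $p\le1/2$.
\end{proof}

\end{document}
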